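# Polynomial-time quantile regression for discrete responses with a linear latent quantile process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a binary, ordinal or count response obtained by cutting a latent variable at known points. The usual estimators of the latent regression quantiles maximize a nonconvex score. Jittering and mid-quantile interpolation avoid that score by changing the target. We show that the computational obstacle disappears when the latent quantiles are linear at every level.

We assume that, uniformly in the covariates, the latent variable has a bounded median, a bounded density, and a quantile function that is Lipschitz and $s$-Hölder on the logit scale. A one-pass recursion then estimates the conditional distribution of the response in polynomial time, whatever the distribution of the $d$ covariates. Up to a logarithmic factor, its squared error is $d/n+(\delta d/n)^{2s/(2s+1)}$, where $\delta$ is the spacing of the cut points. For equally spaced cut points this rate is minimax.

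With bounded covariates and an identification condition, the coefficients attain the same rate in integrated error over central levels. Under a further design bound, with $s>2$ and slowly growing $d$, they attain it at a given level without the logarithm. Conversely, suppose that linearity is dropped on an interval of levels, however short. Then polynomial-time estimation under arbitrary designs is impossible, even for a binary response, unless the usual hardness conjecture for sparse parity with noise fails.

## 1. Introduction

Quantile regression (QR; Koenker and Bassett, 1978) has two attractions. Its coefficients describe the effect of a covariate at a chosen rank of the response, and they can be computed by linear programming. When the response is discrete, it has proved difficult to keep both.

One approach keeps the interpretation. The response is regarded as a coarsened version of a latent variable with linear quantiles, so that its own quantiles are coarsened linear functions. This leads to maximum score estimation (Manski, 1975, 1985; Lee, 1992), which converges at the cube-root rate (Kim and Pollard, 1990), or faster after smoothing (Horowitz, 1992). Kordas (2006) and Volgushev (2020) extended the smoothed estimator to many levels and used it to estimate choice probabilities.

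All these criteria are nonconvex. They are optimized by simulated annealing or integer programming (Florios and Skouras, 2008), and Volgushev left the search for reliable algorithms as an open question. Efficient procedures are known under additional curvature conditions on the criterion (Feng, Ning and Zhao, 2022), or under distributional conditions that make a convex surrogate valid (Liu et al., 2026). For arbitrary designs, the model at a single level contains the problem of learning halfspaces with Massart noise. There is strong evidence that the latter cannot be solved to optimal accuracy in polynomial time (Chen et al., 2020; Diakonikolas et al., 2022).

The other approach keeps the ease of computation and changes the target. Machado and Santos Silva (2005) model the quantiles of a jittered count, and Frumento and Salvati (2021) give a parametric version. Geraci and Farcomeni (2019) model interpolated mid-quantiles, which cover every ordered discrete response. They estimate the conditional distribution first and then solve an implicit equation for the coefficients by least squares. Their theory uses kernel smoothing over the covariates in the first step, and its rate deteriorates with the dimension.

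In this paper we read an implicit equation of this kind in the opposite direction. Given working coefficients, we solve for the *level* at which the fitted quantile meets a cut point, and we correct the coefficients at that level. If the model is linear at all levels, this correction points towards the truth on average, from any starting value. No smoothing over the covariates is needed.

Under boundedness and smoothness conditions on the latent distribution, and none on the design, the resulting estimator of the conditional distribution runs in polynomial time (Theorem 1). For equally spaced cut points it is minimax up to logarithms (Theorem 4). Under identification conditions, least squares then yields the coefficients (Theorems 2 and 3). To our knowledge, no polynomial-time guarantee was available in this generality, even for binary responses. Removing any interval of levels from the model makes the problem as hard as sparse parity with noise (Theorem 5).

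Several ideas come from earlier work.

- Portnoy (2003) and Peng and Huang (2008) used linearity across levels to obtain convex subproblems for right-censored responses. Their methods need exactly observed responses, of which we have none.
- The Isotron (Kalai and Sastry, 2009; Kakade et al., 2011) efficiently fits monotone single-index models, in which the quantile hyperplanes are parallel.
- Choosing a forecast as the root of an equation is the device of defensive forecasting (Vovk, Takemura and Shafer, 2005; see also Foster and Kakade, 2006). Our update is an online Newton step (Hazan, Agarwal and Kale, 2007).
- Inequality (4) below is akin to the weak learning condition under which multicalibration implies optimal prediction (Globus-Harris et al., 2023).

For a binary response with $s=1$, bounded covariates and coefficients, and a density bounded away from zero, (4) could also be combined with the swap-regret bounds of Luo, Senapati and Sharan (2025) to reach the exponent $2/3$. Those bounds give neither the faster rates for $s>1$ nor the gain from having many categories.

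Section 2 presents the model, the estimators and the theorems. Section 3 specializes them to common types of response, and Section 4 discusses their limits. Proofs are in Appendix A.

## 2. Methods

### 2.1. Conditional quantiles of a discrete response

Let $X\in\mathbb R^d$ and let $Y$ take ordered values $y_j$. There are a latent variable $Y^*$ and known increasing cut points $c_j$, finitely many in each bounded interval, such that
$$B_j:=\mathbb 1(Y\le y_j)=\mathbb 1(Y^*\le c_j).$$
The largest category, if there is one, has no cut point. The model is
$$Q_{Y^*|X=x}(p)=x^\top\beta(p)\qquad\text{for all }p\in(0,1), \tag{1}$$
for $x$ in a set $\mathcal X$ of probability one. The ordinary quantile $Q_{Y|X=x}(p)$ is then the category into which $x^\top\beta(p)$ falls.

We index levels on the logit scale. Put $\sigma(r)=1/(1+e^{-r})$, $b(r)=\beta\{\sigma(r)\}$ and $q_x(r)=Q_{Y^*|X=x}\{\sigma(r)\}$, so that (1) reads $q_x=x^\top b$. Let $\Phi_x$ be the conditional distribution function of $Y^*$, and let
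$$F_j(x)=\Phi_x(c_j),\qquad r_j(x)=\operatorname{logit}F_j(x)\in[-\infty,\infty].$$

The cut points may depend on an observed variable $V$, provided that the law of $Y^*$ given $(X,V)$ depends on $X$ alone. We suppress $V$ in the notation: conditioning on $X$, or averaging over it, includes $V$.

### 2.2. Assumptions and loss

Fix $L\ge1$ and $s\ge1$, and put $k=\lceil s\rceil$. We assume the following for all $x\in\mathcal X$.

**(C1)** $|q_x(0)|\le L$, and $\{\sigma(r')-\sigma(r)\}/L\le q_x(r')-q_x(r)\le L(r'-r)$ for $r<r'$.

**(C2)** $q_x$ has $k-1$ derivatives, and $|q_x^{(k-1)}(r')-q_x^{(k-1)}(r)|\le L|r'-r|^{s-k+1}$ for $|r'-r|\le1$.

Condition (C1) bounds the median and places the latent density between $\Phi_x(1-\Phi_x)/L$ and $L$. It implies that $\Phi_x$ is $L$-Lipschitz, that $\Phi_x\circ q_x=\sigma$, and that $q_x(r_j)=c_j$ whenever $r_j$ is finite. For $s=1$, (C2) follows from (C1).

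Take $\delta\in(0,1]$ and weights $w_j\ge0$ such that
$$\sum_{j:\,c_j\in I}w_j\le |I|+\delta\qquad\text{for every interval }I. \tag{2}$$
For a binary response we use $w=\delta=1$, and for a grid of spacing $\delta$ we use $w_j=\delta$. For irregular cut points, $w_j=\min(c_{j+1}-c_j,\delta)$ satisfies (2). The loss of an estimator $\hat F$ is
$$\mathcal R(\hat F)=\int\sum_j w_j\{\hat F_j(x)-F_j(x)\}^2\,dP_X(x). \tag{3}$$

Two further conditions are used only for the coefficients. Fix a positive integer $\kappa$ and let $\mathcal I=[-\kappa,\kappa]$.

**(C3)** $\|x\|^2\le Ld$ on $\mathcal X$, and for every bounded measurable $u:\mathcal I\to\mathbb R^d$,
$$\operatorname E\sum_{j:\,r_j(X)\in\mathcal I}w_j\{X^\top u(r_j(X))\}^2\ge \frac1L\int_{\mathcal I}\|u\|^2 .$$

**(C4)** $\operatorname E\sum_{j:\,r_j(X)\in I}w_j\le L|I|$ for every interval $I\subset\mathcal I$.

### 2.3. Estimation

Suppose that a working fit $\tilde\beta$ satisfies $x^\top\tilde\beta(v)=c_j$ at some level $v$. Since $\Phi_x$ is nondecreasing and $L$-Lipschitz,
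$$\operatorname E\big[(v-B_j)\,x^\top\{\beta(v)-\tilde\beta(v)\}\mid X=x\big]=\{v-F_j(x)\}\{x^\top\beta(v)-c_j\}\ge\frac{\{v-F_j(x)\}^2}{L}. \tag{4}$$
Thus $(v-B_j)x$ is a useful direction in which to move $\tilde\beta(v)$. At a single level, (4) applies only to observations that lie on the fitted hyperplane. When all levels are fitted together, each observation selects its own.

Let there be $n\ge3d$ independent and identically distributed observations, and form three disjoint parts of size $N=\lfloor n/3\rfloor$. Set
$$\Lambda=\lceil\log n\rceil,\quad T=L(1+\Lambda),\quad \gamma=\frac1{10T},\quad m=\Big\lceil\min\Big\{\Big(\frac nd\Big)^{\frac1{2s}},\Big(\frac n{\delta d}\Big)^{\frac1{2s+1}}\Big\}\Big\rceil .$$
We call the multiples of $1/m$ *knots*, and the closed intervals between consecutive knots *bins*. Each bin carries $k+1$ equally spaced *nodes*, including its endpoints. The knots in $[-\Lambda,\Lambda]$ are $\tau_0<\dots<\tau_K$, where $K=2\Lambda m$.

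The first part of the sample only standardizes the covariates. Let $S$ be the sum of $X_iX_i^\top$ over that part, and $S^+$ its pseudoinverse. Call $x$ *typical* if it lies in the range of $S$ and $x^\top S^+x\le1$. In that case put $z=(S^+)^{1/2}x$.

The parameter $\theta$ has $K$ blocks. Block $l$ lists the nodal values of an $\mathbb R^d$-valued polynomial $\theta_l$ of degree at most $k$ on $[\tau_{l-1},\tau_l]$. Define the vector $\psi_l(x,r)$ by $\psi_l(x,r)^\top\theta=z^\top\theta_l(r)$.

Let $\mathcal K(x)$ be the set of $\theta$ for which the pieces $z^\top\theta_l$ join into a continuous function $q_{x,\theta}$ satisfying
$$|q_{x,\theta}(0)|\le L,\qquad 0\le q_{x,\theta}(\tau_l)-q_{x,\theta}(\tau_{l-1})\le L/m\quad(l=1,\dots,K).$$
This is a polyhedron containing $0$, and on it $|q_{x,\theta}(\tau_l)|\le T$ for all $l$.

**First step.** The state consists of a vector $\tilde\theta$ and a matrix $A$. Initially $\tilde\theta=0$ and $A=\lambda\,\mathrm{Id}$, with $\lambda=1/(NKT^2)$.

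To forecast at a typical $x$, let $\theta$ be the projection of $\tilde\theta$ onto $\mathcal K(x)$ in the norm $\|u\|_A^2=u^\top Au$. Each cut point falls into one of three cases.

1. If $q_{x,\theta}(\tau_{l-1})\le c_j<q_{x,\theta}(\tau_l)$, let $\hat r_j$ be the smallest solution in that bin of
$$q_{x,\theta}(r)=c_j, \tag{5}$$
and set $v_j=\sigma(\hat r_j)$ and $\psi_j=\psi_l(x,\hat r_j)$.
2. If $c_j<q_{x,\theta}(-\Lambda)$, set $v_j=0$ and $\psi_j=\psi_1(x,-\Lambda)$.
3. If $c_j\ge q_{x,\theta}(\Lambda)$, set $v_j=1$ and $\psi_j=\psi_K(x,\Lambda)$.

Write $\sum'$ for a sum over $|c_j|\le T$. Once the response is seen, update first $A$ and then $\tilde\theta$:
$$A\leftarrow A+{\sum_j}'w_j(v_j-B_j)^2\psi_j\psi_j^\top,\qquad \tilde\theta\leftarrow\theta+\gamma^{-1}A^{-1}{\sum_j}'w_j(v_j-B_j)\psi_j. \tag{6}$$
If $x$ is not typical, forecast $v_j=\mathbb 1(c_j\ge0)$ and leave the state unchanged.

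Run this recursion through the second part of the sample, indexed by $t=1,\dots,N$. Let $v_j^{(t)}(x)$ be the forecast from the state that precedes observation $t$. The estimator is
$$\hat F_j(x)=\frac1N\sum_{t=1}^Nv_j^{(t)}(x).$$

**Second step.** Put $v_{tj}=v_j^{(t)}(X_t)$, $\hat r_{tj}=\operatorname{logit}v_{tj}$ and $\mathcal I^+=[-\kappa-1,\kappa+1]$. Minimize
$$\frac1N\sum_t\ \sum_{j:\,\hat r_{tj}\in\mathcal I^+}w_j\{X_t^\top u(\hat r_{tj})-c_j\}^2 \tag{7}$$
over continuous $u:\mathcal I^+\to\mathbb R^d$ that are polynomial of degree at most $k$ on each bin. For every $t$ we require that $|X_t^\top u(0)|\le L$ and that the values of $X_t^\top u$ at adjacent nodes differ by at most $L/(km)$. This is a convex quadratic program.

If necessary, multiply the minimizer by the constant that reduces $\int_{\mathcal I}\|u\|^2$ to $3L^4(1+\kappa)^3$. Call the result $\hat b$.

**Refinement at one level.** Let $r_*=\operatorname{logit}p\in(-\kappa,\kappa)$. For each observation in the third part, select those $j$ for which $X^\top\hat b(r)=c_j$ has a solution with $|r-r_*|\le1/m$. Let $\tilde r_j$ be the smallest such solution and form the working response
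$$\tilde c_j=c_j+X^\top\hat b'(\tilde r_j)\,\frac{\sigma(\tilde r_j)-B_j}{\sigma'(\tilde r_j)}, \tag{8}$$
using right derivatives at knots. Fit $X^\top u(\tilde r_j)$ to $\tilde c_j$ by least squares with weights $w_j$, over polynomials $u$ of degree at most $k$. The value of the fitted polynomial at $r_*$ is $\check\beta(p)$.

### 2.4. Prediction of ordinary quantiles and mid-quantiles

The forecasts are nondecreasing in $j$. We may therefore predict the ordinary quantile by $\hat Q(p\mid x)=\min\{y_j:\hat F_j(x)\ge p\}$, taking $\hat F=1$ at the largest category.

The loss (3) has a direct meaning for this prediction. Score a prediction $Q$ at level $p$ by $\sum_jw_j(p-B_j)\{\mathbb 1(Q\le y_j)-B_j\}$. This is the maximum score loss for a binary response, and it is the check loss when $w_j=y_{j+1}-y_j$. The conditional excess loss of $\hat Q$ is the sum of $w_j|F_j-p|$ over those $j$ for which $p$ separates $\hat F_j$ from $F_j$. Integrating over $p$ and $X$ gives exactly $\mathcal R(\hat F)/2$.

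Mid-probabilities are estimated by $(\hat F_{j-1}+\hat F_j)/2$, and mid-quantiles follow by interpolation. Alternatively, linearity can be imposed on the mid-quantiles themselves. Let $G$ be the conditional mid-distribution function and $h$ an increasing link. Suppose that $x^\top\beta\{G(y_j\mid x)\}=h(y_j)$ for all $j$, where $x^\top b$ satisfies (C1) and (C2). This is the model of Geraci and Farcomeni at its interpolation points.

The proofs of Theorems 1 and 2 use only that $B_j\in[0,1]$ has conditional mean $\Phi_x(c_j)$. Both theorems therefore apply to this model, with $c_j=h(y_j)$, $F_j=G(y_j\mid\cdot)$ and $B_j=\mathbb 1(Y<y_j)+\frac12\mathbb 1(Y=y_j)$.

### 2.5. Theoretical results

Write
$$\rho_n=\frac dn+\Big(\frac{\delta d}n\Big)^{2s/(2s+1)}.$$

**Theorem 1.** *Assume (1), (2), (C1), (C2) and $n\ge3d$. For every distribution of $X$,*
$$\operatorname E\mathcal R(\hat F)\le C_s\,L^5\log^3(nL)\,\rho_n .$$
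*For fixed $s$, the estimator can be computed and evaluated in time polynomial in $n$, the number of cut points in $[-T,T]$, and the bit length of the input.*

**Theorem 2.** *If (C3) holds as well, then*
$$\operatorname E\int_{\mathcal I}\|\hat b-b\|^2\le C_{s,\kappa}\,L^9\log^3(nL)\,\rho_n .$$

**Theorem 3.** *Assume (1), (2) and (C1)–(C4). Fix $s>2$, $L$, $\kappa$ and $p$, with $|\operatorname{logit}p|<\kappa$. Let the model, $d$ and $\delta$ vary with $n$ so that $d^2\rho_n^{1-2/s}\log^6n\to0$. Then*
$$\|\check\beta(p)-\beta(p)\|^2=O_P(\rho_n).$$
*If $Y$ is binary, every nonzero linear combination of the entries of $\check\beta(p)$ is asymptotically standard normal after centring and scaling by its conditional mean and standard deviation. The conditioning is on the first two parts of the sample and the covariates of the third.*

The growth condition holds if $d\le n^a$ for some $a<(s-2)/(3s-1)$.

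**Theorem 4.** *Let $2\le d\le n$ and $L\ge40$. Let $c_j=j\delta$ and $w_j=\delta$, where $j$ ranges over consecutive integers that include all those with $0\le j\delta<1$. Over the models satisfying (1), (C1) and (C2),*
$$\inf_{\hat F}\sup\operatorname E\mathcal R(\hat F)\ge c_s\rho_n .$$
*If the range includes all $j$ with $|j\delta|\le\kappa+3$, then $\inf_{\hat b}\sup\operatorname E\int_{\mathcal I}\|\hat b-b\|^2\ge c_s\rho_n$ over the models satisfying (1) and (C1)–(C4). The infima are over all estimators, regardless of running time.*

In the problem of *sparse parity with noise*, one observes independent pairs $(\zeta,\omega)$. Here $\zeta$ is uniform on $\{-1,1\}^d$, and $\omega$ equals $\prod_{i\in\mathcal S}\zeta_i$ with its sign flipped independently with probability $\nu$. The task is to find the set $\mathcal S$, of known size $\ell$, with probability at least $2/3$.

Known algorithms take time $d^{\Omega(\ell)}$ (see Feldman et al., 2009; Valiant, 2015). The usual conjecture is that, for each fixed $\nu\in(0,1/2)$, the problem cannot be solved in time $C_\ell\,d^C$ with $C$ independent of $\ell$.

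**Theorem 5.** *Fix $s\ge1$, $p\in(0,1)$ and an open interval $\mathcal O\subset(0,1)$. Consider binary responses with cut point $0$ and covariates in $\{0,1\}^d$, such that (C1) and (C2) hold, (1) holds at all levels outside $\mathcal O$, and $|F(x)-p|\ge1/L$ on $\mathcal X$.*

*Call an algorithm efficient if, for all $d$, $L$, $\alpha$ and every such model, it runs in time polynomial in $(d,L,1/\alpha)$ and returns a polynomial-time rule $\hat Q$ that satisfies $P_X\{\hat Q(X)\ne Q_{Y|X}(p)\}\le\alpha$ with probability at least $3/4$.*

*(i) If $\mathcal O$ is empty, an efficient algorithm exists.*

*(ii) If $\mathcal O$ is nonempty, the existence of an efficient algorithm contradicts the sparse parity conjecture.*

When $p\notin\mathcal O$, maximum score estimation achieves this accuracy from polynomially many observations. The obstacle in (ii) is then purely computational.

## 3. Results

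This section spells out the theorems for common responses. It contains no numerical study.

### 3.1. Binary and ordinal responses

For a binary response, Theorem 1 estimates the choice probabilities with squared error $(d/n)^{2s/(2s+1)}$, up to logarithms. The covariates may be discrete or collinear, and the coefficients need not be identified.

An example is $Y^*=X^\top a_1+(X^\top a_2)e$, where $|X^\top a_1|$ is bounded, $X^\top a_2$ lies between positive constants, and $e$ is independent of $X$. If $e$ has a log-concave density $f$ with distribution function $F_e$, then $f\circ F_e^{-1}$ is concave (Bobkov, 1996), and (C1) follows for some $L$. For logistic or normal $e$, the first derivative of $\operatorname{logit}F_e$ is bounded away from zero and the higher ones are bounded, so (C2) holds for every $s$. The estimator does not use the form of $f$.

To identify the coefficients, normalize the coefficient of one covariate $V$ to one, so that $Y=\mathbb 1(V+Y^*>0)$ and the cut point is $-V$. If $-V$ has conditional density $g(\cdot\mid X)$, the expectation in (C3) equals
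$$\int_{\mathcal I}u(r)^\top\operatorname E\big[XX^\top g\{q_X(r)\mid X\}\,q_X'(r)\big]u(r)\,dr .$$
Thus the inequality in (C3) is a nonsingularity condition of the kind used for smoothed maximum score, and (C4) holds for some $L$ if $g$ is bounded. For fixed $d$ and $s>2$, Theorem 3 gives the smoothed maximum score rate $n^{-s/(2s+1)}$. It requires no smoothness of $g$.

Now let $Y$ be ordinal with $J$ *unknown* cut points in $[-L,L]$. For each observation draw $j$ uniformly, and treat $B_j$ as the indicator of a binary response with cut point $0$ and covariates $(X,-e_j)$, where $e_j$ is the $j$th unit vector. Model (1), (C1) and (C2) hold with dimension $d+J$ and constant $2L$. Theorem 1 bounds the squared error, averaged over categories, by $\{(d+J)/n\}^{2s/(2s+1)}$ up to logarithms.

### 3.2. Counts and rounded measurements

After standardizing the latent scale, $\delta$ is the ratio of the recording unit to the conditional dispersion. The two terms of $\rho_n$ balance at
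$$\delta=(d/n)^{1/(2s)}.$$
On finer grids the minimax squared error is $d/n$, up to logarithms, so discreteness costs nothing in rate. On coarser grids Theorem 4 forces the slower term. The same recursion covers both regimes.

## 4. Discussion

Under (C1) and (C2), quantile regression for a discrete response can keep its latent interpretation and still be computed in polynomial time. The price is linearity at all levels. For continuous responses each level can be fitted separately, so that assumption plays no computational role. For discrete responses, Theorem 5 shows that it marks the boundary of tractability, subject to the parity conjecture.

The results have limits. The estimators use $s$ and $L$, and their constants were chosen for the proofs rather than for practice. We have not shown that the logarithms in Theorems 1 and 2 are necessary. The normal limit in Theorem 3 is centred at a conditional mean, so confidence intervals would also need control of the bias. Finally, Theorem 5 concerns worst-case designs and arbitrarily small errors. It does not exclude moderate accuracy under small departures from (1).

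## Appendix A. Supplementary theoretical results

Positive constants $C$ and $c$ may change from line to line. They depend only on $s$ unless stated otherwise.

### A.1. Auxiliary results

Let $\bar b$ be the piecewise polynomial that interpolates $b$ at the nodes. On a bin, $q_x$ is within $Lm^{-s}$ of a Taylor polynomial of degree $k-1$. Interpolation reproduces that polynomial and has sup-norm operator norm at most $C$. Hence
$$|x^\top\bar b(r)-q_x(r)|\le\varepsilon:=CLm^{-s}\qquad(x\in\mathcal X,\ r\in\mathbb R). \tag{A.1}$$

Let $\bar\theta$ list the nodal values of $S^{1/2}b$. For typical $x\in\mathcal X$ we have $q_{x,\bar\theta}=x^\top\bar b$, so (C1) gives $\bar\theta\in\mathcal K(x)$. For $|r|\le\Lambda$ we have $\|S^{1/2}b(r)\|^2=\sum_iq_{X_i}(r)^2\le NT^2$, whence $\lambda\|\bar\theta\|^2\le k+1$. The choice of $m$ gives $m\le2\sqrt n$ and
$$c\rho_n\le m^{-2s}\le\rho_n,\qquad (1+m\delta)d/n\le2\rho_n. \tag{A.2}$$

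**Lemma 1.** *Let $x\in\mathcal X$ be typical, $\theta\in\mathcal K(x)$ and $|c_j|\le T$. Define $v=v_j$ and $\psi_j$ as in the first step. Let $B\in[0,1]$ have mean $F=F_j(x)$, and put $\xi=(v-B)\psi_j^\top(\bar\theta-\theta)$. Then*
$$\operatorname E\Big(\xi-\frac\gamma2\xi^2\Big)\ge\frac{(v-F)^2}{4L}-2L\varepsilon^2-\frac{3T}n .$$

*Proof.* In case 1, put $a=q_x(\hat r_j)-c_j$, so that $|a|\le2T$. By (5) and (A.1), $\psi_j^\top(\bar\theta-\theta)$ is within $\varepsilon$ of $a$. As in (4),
$$\mu:=(v-F)a\ge(v-F)^2/L .$$

We claim that
$$F(1-F)|a|\le(L+|a|)\,|v-F|. \tag{A.3}$$
This is trivial if $F\in\{0,1\}$. Otherwise $c_j=q_x(r_j)$, and $t=|\hat r_j-r_j|\ge|a|/L$. Since $|(\log\sigma')'|\le1$,
$$|v-F|\ge\sigma'(r_j)(1-e^{-t})\ge F(1-F)\frac t{1+t},$$
which proves (A.3).

Now $\operatorname E(v-B)^2\le F(1-F)+(v-F)^2$. By (A.3), $a^2\operatorname E(v-B)^2\le(L+2|a|)\mu\le5T\mu$. Therefore $\operatorname E\xi^2\le10T\mu+2\varepsilon^2$, and
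$$\operatorname E\Big(\xi-\frac\gamma2\xi^2\Big)\ge\frac\mu2-\varepsilon|v-F|-\gamma\varepsilon^2\ge\frac{(v-F)^2}{4L}-(L+\gamma)\varepsilon^2 .$$

In case 2, $v=0$ and $\xi=B\Delta$, where $\Delta=q_{x,\theta}(-\Lambda)-q_x(-\Lambda)$ and $|\Delta|\le2T$. Since $\operatorname EB^2\le F$, the expectation in the lemma is at least $F(\Delta-|\Delta|/10)$. Put $p_0=\sigma(-\Lambda)\le1/n$.

If $F\le p_0$, this lower bound is at least $-2.2Tp_0\ge F^2/(4L)-3Tp_0$. If $F>p_0$, then $\Delta>c_j-q_x(-\Lambda)\ge(F-p_0)/L$. The lower bound is then at least $0.9F(F-p_0)/L\ge F^2/(4L)-p_0$.

Case 3 is the same, with $1-B$, $1-F$ and $\Delta=q_x(\Lambda)-q_{x,\theta}(\Lambda)$. ∎

**Lemma 2.** *Let $\theta_t$ be the projected parameter at observation $t$, and let $\xi_{tj}=(v_{tj}-B_{tj})\psi_{tj}^\top(\bar\theta-\theta_t)$. Almost surely,*
$$\sum_{t:\,X_t\text{ typical}}{\sum_j}'w_j\Big(\xi_{tj}-\frac\gamma2\xi_{tj}^2\Big)\le CT^2(1+m\delta)\,d\log(nL).$$

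*Proof.* Let $(\tilde\theta_t,A_t)$ be the state after observation $t$, and let $U_t=\|\tilde\theta_t-\bar\theta\|^2_{A_t}$. For typical $X_t$, put $g_t=\sum_j'w_j(v_{tj}-B_{tj})\psi_{tj}$.

Since $\bar\theta\in\mathcal K(X_t)$, projection gives $\|\theta_t-\bar\theta\|^2_{A_{t-1}}\le U_{t-1}$. Expanding (6) then yields
$$U_t\le U_{t-1}+{\sum_j}'w_j\xi_{tj}^2-\frac2\gamma{\sum_j}'w_j\xi_{tj}+\frac1{\gamma^2}g_t^\top A_t^{-1}g_t. \tag{A.4}$$
As $U_0\le k+1$ and $U_N\ge0$, the sum in the lemma is at most $\gamma(k+1)/2+5T\sum_tg_t^\top A_t^{-1}g_t$.

Each $\psi_{tj}$ is supported on one block, so $A_t$ is block diagonal, with blocks $A_{t,l}$. For $1<l<K$, the cut points assigned to block $l$ lie in an interval of length at most $L/m$, by the definition of $\mathcal K(X_t)$. By (2), their total weight is at most $a_l=L/m+\delta$. For $l=1$ and $l=K$ the weight is at most $a_l=3T$. Thus $\sum_la_l\le8T(1+m\delta)$.

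Apply the Cauchy–Schwarz inequality within each block, and then $1-1/y\le\log y$ to eigenvalues. This gives
$$g_t^\top A_t^{-1}g_t\le\sum_la_l\operatorname{tr}\{A_{t,l}^{-1}(A_{t,l}-A_{t-1,l})\}\le\sum_la_l\log\frac{\det A_{t,l}}{\det A_{t-1,l}} .$$
The sum over $t$ telescopes. Since $\|\psi_{tj}\|\le C$, the total log-determinant ratio of each block is at most $d(k+1)\log(1+CNT/\lambda)\le Cd\log(nL)$. ∎

We also use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of order $M$, each of norm at most $R$. Suppose that the mean of the sum has smallest eigenvalue at least $\mu$. Then the sum has smallest eigenvalue at least $\mu/2$, except with probability at most $Me^{-\mu/(8R)}$.

### A.2. Proof of Theorem 1

Let
$$\mathcal L=\frac1N\sum_t\sum_jw_j\{v_{tj}-F_j(X_t)\}^2 .$$
The function $v^{(t)}$ is independent of $X_t$, so convexity gives $\operatorname E\mathcal R(\hat F)\le\operatorname E\mathcal L$. We bound three contributions to $\operatorname E\mathcal L$.

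By (C1), $|\Phi_x(y)-\mathbb 1(y\ge0)|\le e^{1-|y|/L}$. Applying (2) on intervals of length $L$ gives, for $a\ge0$,
$$\sum_{|c_j|\ge a}w_j\{F_j(x)-\mathbb 1(c_j\ge0)\}^2\le CLe^{-2a/L}. \tag{A.5}$$

*Distant cut points.* If $|c_j|>T$, the forecast is always $\mathbb 1(c_j\ge0)$. By (A.5), these terms contribute at most $CL/n$.

*Observations that are not typical.* For these, $X_t^\top(S+X_tX_t^\top)^+X_t>1/2$. By exchangeability, this quadratic form has mean at most $d/(N+1)$. Hence $X_t$ fails to be typical with probability at most $6d/n$. By (A.5) with $a=0$, the contribution is at most $CLd/n$.

*Remaining terms.* Apply Lemma 1 conditionally on the first part of the sample, the past and $X_t$. Then use Lemma 2 and $\sum_j'w_j\le3T$. The contribution is at most
$$4L\Big\{\frac{CT^2(1+m\delta)d\log(nL)}N+3T\Big(2L\varepsilon^2+\frac{3T}n\Big)\Big\}.$$

Since $T\le CL\log n$, (A.1) and (A.2) now give
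$$\operatorname E\mathcal L\le CL^5\log^3(nL)\rho_n. \tag{A.6}$$

Each observation requires one convex quadratic program with $Kd(k+1)$ variables and $O(K)$ constraints, and one linear system. It also requires a root of a polynomial of degree at most $k$ for each cut point in $[-T,T]$. Convex quadratic programs can be solved in polynomial time (Kozlov, Tarasov and Khachiyan, 1979).

Exact real arithmetic is not needed. The matrix square root can be avoided by using $x$ in place of $z$, working on the range of $S$, and starting from $\lambda S$ at each node. Moreover, the $\xi_{tj}$ are bounded by a polynomial in $n$ and $L$, and by (A.4) so are the $U_t$. We may therefore solve (5), round $v_{tj}$, and round $\tilde\theta_t$ in the $A_t$-norm, each to accuracy $(nL)^{-C}$. For large $C$ this adds $O(1/n)$ to (A.6). ∎

### A.3. Proof of Theorem 2

Constants may now depend on $\kappa$. By (C3), $\mathcal X$ spans $\mathbb R^d$, so $b$ is as smooth as the functions $q_x$.

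The cut points with $r_j\in\mathcal I$ satisfy $|c_j|\le L(1+\kappa)$ and have total weight at most $3L(1+\kappa)$. Applying (C3) to $b$ and to $\bar b-b$ gives
$$\int_{\mathcal I}\|b\|^2\le3L^4(1+\kappa)^3,\qquad\int_{\mathcal I}\|\bar b-b\|^2\le CL^2\varepsilon^2. \tag{A.7}$$
The rescaling in the second step is thus a projection onto a ball containing $b$. It cannot increase the loss, and it bounds the loss by $CL^4$. We may therefore assume that $L^3\rho_n\log n\le c_0$ for a small constant $c_0$, since otherwise the theorem is immediate. Let $\hat u$ be the minimizer of (7).

Suppose that $\hat r_{tj}\in\mathcal I^+$. Then $|c_j|\le L(\kappa+3)$ by the definition of $\mathcal K(X_t)$, and
$$|q_{X_t}(\hat r_{tj})-c_j|\le CL\,|v_{tj}-F_j(X_t)| .$$
Indeed, if $|r_j(X_t)|\le\kappa+2$, this follows from (C1). Otherwise the left side is at most $CL$, while $|v_{tj}-F_j(X_t)|\ge c$. Since $\bar b$ is feasible, the minimum of (7) is at most $C(L^2\mathcal L+L\varepsilon^2)$.

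Next suppose that $r_j=r_j(X_t)\in\mathcal I$. The constraints make $X_t^\top\hat u$ both $CL$-Lipschitz and bounded by $CL$. The same two cases give
$$|X_t^\top\hat u(r_j)-c_j|\le\mathbb 1(\hat r_{tj}\in\mathcal I^+)\,|X_t^\top\hat u(\hat r_{tj})-c_j|+CL\,|v_{tj}-F_j(X_t)| .$$
Also $|X_t^\top\bar b(r_j)-c_j|\le\varepsilon$. Define
$$\Gamma(u)=\frac1N\sum_t\sum_{j:\,r_j(X_t)\in\mathcal I}w_j\{X_t^\top u(r_j(X_t))\}^2 .$$
We have shown that $\Gamma(\hat u-\bar b)\le C(L^2\mathcal L+L\varepsilon^2)$.

Regard $N\Gamma$ as a sum of independent quadratic forms on the continuous piecewise polynomials on $\mathcal I$, with the $L_2$ norm. This space has dimension at most $Cdm$. On each bin, $\sup\|u\|^2\le Cm\int\|u\|^2$, and the $r_j$ in that bin have total weight at most $L/m+\delta$. Each summand therefore has norm at most $CL^2d(1+m\delta)$.

By (C3), (A.2) and the matrix Chernoff inequality, $\Gamma(u)\ge(2L)^{-1}\int_{\mathcal I}\|u\|^2$ for all such $u$, except with probability at most
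$$Cdm\exp\{-c/(L^3\rho_n)\}\le C/n .$$
Together with (A.7), this gives
$$\operatorname E\int_{\mathcal I}\|\hat b-b\|^2\le C\big(L^3\operatorname E\mathcal L+L^2\varepsilon^2+L^4/n\big).$$
The theorem follows from (A.6). ∎

### A.4. Proof of Theorem 3

Constants may now depend on $s$, $L$, $\kappa$ and $p$. Put $\alpha_n^2=dm\rho_n\log^3n$. By (A.2), the growth condition implies
$$m\to\infty,\qquad m\alpha_n^2=o(\rho_n^{1/2}),\qquad dm^2\alpha_n^2\to0. \tag{A.8}$$

*The pilot.* Theorem 2 and (A.7) give $\int_{\mathcal I}\|\hat b-\bar b\|^2=O_P(\rho_n\log^3n)$. The supremum of a piecewise polynomial is at most $Cm^{1/2}$ times its $L_2$ norm, and that of its derivative is at most $Cm^{3/2}$ times the same norm. The argument for (A.1) also gives $|x^\top\bar b'-q_x'|\le Cm^{1-s}$. Hence, uniformly over $\mathcal X\times\mathcal I$,
$$|x^\top\hat b-q_x|=O_P(\alpha_n),\qquad|x^\top\hat b'-q_x'|=O_P(m\alpha_n).$$
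Condition on the first two parts of the sample. We work on an event, of probability arbitrarily close to one, where these bounds hold with fixed constants.

*The selected cut points.* On $\mathcal I$ we have $c\le q_x'\le L$. Since $s>2$, (C1) and (C2) also bound $q_x''$. For a selected $j$ we have $|q_X(\tilde r_j)-c_j|\le C\alpha_n$, and hence $|\tilde r_j-r_j|\le C\alpha_n=o(1/m)$.

For large $n$, every $j$ with $|r_j-r_*|\le1/(2m)$ is selected, by the intermediate value theorem. Every selected $j$ has $|r_j-r_*|\le2/m$. The selected weight of an observation is therefore at most $C(1/m+\delta)$, and its mean is at most $C/m$ by (C4).

*The working response.* Expanding $\sigma$ and $q_X$ about $\tilde r_j$ in (8) gives
$$\operatorname E(\tilde c_j\mid X)=q_X(\tilde r_j)+O(m\alpha_n^2).$$
Let $u^*$ be the Taylor polynomial of $b$ at $r_*$, of degree $k-1$. By (C2), (A.2) and (A.8), the residual $\tilde c_j-X^\top u^*(\tilde r_j)$ is the sum of a bias $O(\rho_n^{1/2})$ and a bounded, conditionally centred noise.

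*The Gram form.* For polynomials $u$ of degree at most $k$, put $\|u\|_*^2=m\int_{|r-r_*|\le1/(2m)}\|u\|^2$. On $|r-r_*|\le2/m$ we have $\|u\|\le C\|u\|_*$ and $\|u'\|\le Cm\|u\|_*$.

Let $\tilde\Gamma(u)$ be the sum of $w_j\{X^\top u(\tilde r_j)\}^2$ over the selected pairs, divided by $N$. Apply (C3) to $u$ times the indicator of $|r-r_*|\le1/(2m)$, and then replace $r_j$ by $\tilde r_j$. This gives
$$\operatorname E\tilde\Gamma(u)\ge m^{-1}(c-Cdm^2\alpha_n^2)\|u\|_*^2 .$$
Each observation contributes at most $Cd(1/m+\delta)\|u\|_*^2$ to $N\tilde\Gamma(u)$. By (A.8) and the matrix Chernoff inequality, $\tilde\Gamma(u)\ge c\|u\|_*^2/m$ for all $u$, except with probability at most $Cde^{-c/\rho_n}\to0$.

*The error.* Let $\check u$ be the fitted polynomial. Then $N\tilde\Gamma(\check u-u^*)$ is the squared length of the projection of the residuals, multiplied by $w_j^{1/2}$, onto a space of dimension at most $Cd$.

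The bias contributes $O_P(N\rho_n/m)$. The weighted noise has a block diagonal covariance matrix whose blocks have trace at most $C(1/m+\delta)$. It therefore contributes $O_P\{d(1/m+\delta)\}$. By (A.2), $\|\check u-u^*\|_*^2=O_P(\rho_n)$. Since $u^*(r_*)=\beta(p)$, the first assertion follows.

For a binary response, a centred linear combination of the entries of $\check\beta(p)$ has the form $\sum_ta_te_t$. The noises $e_t$ are conditionally independent and bounded, with variances bounded away from zero. The vector $(a_t)$ lies in the column space of the regression. Thus $\max_ta_t^2/\sum_ta_t^2$ is at most the largest leverage, which is at most $Cdm/N=O(\rho_n)\to0$. Lindeberg's theorem applies. ∎

### A.5. Proof of Theorem 4

*The design.* Let $G=\lfloor d/2\rfloor$ and $a=\delta\lceil1/\delta\rceil\in[1,2)$. Draw $g$ uniformly from $\{1,\dots,G\}$ and, independently, $U$ uniformly from $[-a,a)$. Put $X=\sqrt G\,(e_g,-Ue_g)$. If $d$ is odd, append an independent random sign with coefficient zero.

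Take $b_g(r)=\{r+f_g(r)\}/\sqrt G$ and $b_{G+g}=1/\sqrt G$, so that
$$q_X(r)=r+f_g(r)-U .$$
The functions $f_g$ will be $\delta$-periodic, with $|f_g|\le1$, $|f_g'|\le1/2$ and Hölder constant at most one in the sense of (C2). Then (C1) and (C2) hold.

By periodicity, $r_j=r_0+j\delta$, where $r_0+f_g(r_0)=U$. Given $X$, the response is therefore a fixed function of a standard logistic variable shifted by $-r_0$. Since $(-\log\sigma')''\le1/2$, changing $r_0$ by $\Delta$ gives a Kullback–Leibler divergence of at most $\Delta^2/4$.

*Coarse grids.* Suppose that $\delta^{2s}\ge G/n$. Put
$$M=\lceil(n\delta^{2s}/G)^{1/(2s+1)}\rceil,\qquad h=\delta/M,\qquad\eta=c_1h^s .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For $\omega\in\{0,1\}^{G\times M}$, set
$$f_g(r)=\eta\,\omega_{g,\,i\bmod M}\,\chi(r/h-i)\qquad\text{on the cell }[ih,(i+1)h),\ i\in\mathbb Z .$$
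The required bounds hold if $c_1=c_1(s)\le1/4$ is small enough.

The map $r\mapsto r+f_g(r)$ preserves each cell. Let $E_{gi}$ be the event that the group is $g$ and the cell of $U$ is congruent to $i$ modulo $M$. It has probability $1/(GM)$, and on it $r_0$ depends on $\omega$ only through $\omega_{gi}$. Flipping that coordinate changes $r_0$ by at most $\eta$. The change is exactly $\eta$ when $U$ lies in the third quarter of its cell.

*Fine grids.* If $\delta^{2s}<G/n$, take $M=1$, $\eta=c_1\sqrt{G/n}$ and $f_g\equiv\eta\omega_g$. The assertions about $E_{gi}$ remain true.

*The bound for $F$.* In both cases $\eta^2\ge c\rho_n$ and $n\eta^2/(GM)\le c_1^2$. The laws of the sample at neighbouring $\omega$ thus have divergence at most $c_1^2/4$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ has maximal expected Hamming error at least $cGM$.

The cut points in $[0,1)$ have total weight at least one, and $|r_j|\le4$ for each of them. Hence the two possible restrictions of $(F_j)$ to $E_{gi}$ are at squared distance at least $c\eta^2/(GM)$ in the norm (3). Decode each $\omega_{gi}$ as the nearer of the two. Every error costs at least a quarter of that squared distance, so the maximal risk is at least $c\eta^2$.

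*The bound for $b$.* The interval $[0,1]$ contains at least $1/(2\delta)$ full periods. Flipping $\omega_{gi}$ therefore changes $b$ by at least $c\eta^2/(GM)$ in squared $L_2(\mathcal I)$ norm. Different pairs $(g,i)$ affect different coordinates or disjoint sets of levels. The same decoding argument applies.

It remains to verify (C3) and (C4). Clearly $\|X\|^2\le3d$. In the term for $j$, change variables from $U$ to $r=r_j$. Then $U=U_j(r)=r+f_g(r)-j\delta$, and the Jacobian lies in $[1/2,3/2]$.

For each $r\in\mathcal I$, exactly $2a/\delta$ integers $j$ have $U_j(r)\in[-a,a)$, and all satisfy $|j\delta|\le\kappa+3$. Each receives weight $\delta/(2a)$, which proves (C4). These $U_j(r)$ have variance $(4a^2-\delta^2)/12\ge1/4$. The average of $(1,-U_j)^\top(1,-U_j)$ thus has determinant at least $1/4$ and trace at most $5$, so its eigenvalues are at least $1/20$.

The expectation in (C3) is therefore at least $\frac1{40}\int_{\mathcal I}\|u\|^2$ when $d$ is even. When $d$ is odd, the appended sign creates no cross terms and adds at least $\frac12\int_{\mathcal I}u_d^2$. ∎

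### A.6. Proof of Theorem 5

For (i), take $\hat Q$ from Section 2.4. An error at $x$ forces $|\hat F(x)-F(x)|\ge1/L$, so the error probability is at most $L^2\mathcal R(\hat F)$. Theorem 1 and Markov's inequality finish the proof.

For (ii), we hide a conjunction behind vanishing low-order correlations, an idea related to the statistical query bounds of Chen et al. (2020). Constants may depend on $s$, $p$ and $\mathcal O$, but not on $\ell$ or $d$.

*Parameters.* Choose $r_\circ$ and $h\in(0,1]$ so that $\sigma([r_\circ-h,r_\circ+h])$ lies in $\mathcal O$ and does not contain $p$. Let $\varsigma$ be the sign of $\operatorname{logit}p-r_\circ$. Choose $\nu\in(0,1/2)$ and $\pi\in(0,1/4]$ such that
$$D:=\log\frac{1-\nu}\nu>|\operatorname{logit}p-r_\circ|,\qquad 2\operatorname{artanh}\frac\pi{1-\pi}\le\frac h{16}.$$

*The transformed sample.* Given a parity observation $(\zeta,\omega)$, draw bits $x_i$ independently. Set $x_i=0$ if $\zeta_i=-1$, and let $x_i$ be Bernoulli$(2\pi)$ otherwise. The $x_i$ are then independent Bernoulli$(\pi)$ variables; call their joint law $P_0$. Moreover,
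$$\operatorname E(\zeta_i\mid x_i=1)=1,\qquad\operatorname E(\zeta_i\mid x_i=0)=-\frac\pi{1-\pi}.$$
With $M=\ell-\sum_{i\in\mathcal S}x_i$, it follows that
$$\operatorname E(\omega\mid x)=(1-2\nu)\Big(-\frac\pi{1-\pi}\Big)^M .$$

Put $X=(1,x)$, $B=\mathbb 1(\omega=\varsigma)$ and $Y=1-B$. Retain the observation with probability $\sigma(r_\circ)$ if $B=1$, and with probability $\sigma(-r_\circ)$ otherwise. On average half the observations are retained. Among them, $x$ has density at least $c_2=2\sigma(-|r_\circ|)$ with respect to $P_0$, and
$$\operatorname{logit}F(X)=r_\circ+\Delta_M,\qquad\Delta_0=\varsigma D,\qquad|\Delta_M|\le h/16\quad(M\ge1).$$
Thus $Q_{Y|X}(p)$ takes one known value on $\mathcal C=\{M=0\}$ and the other value elsewhere. Also $|F-p|\ge c$ everywhere.

*A latent model.* Let $H=16D/h$ and $e_M=\Delta_M-\varsigma D/(1+HM)$. Then $e_0=0$ and $|e_M|\le h/8$. Take a smooth $\chi$ supported in $(-h,h)$, equal to one on $[-h/2,h/2]$, with $|\chi'|\le4/h$. Define
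$$q_X(r)=(1+HM)\{r-r_\circ-e_M\chi(r-r_\circ)\}-\varsigma D .$$

The derivative of $q_X$ lies between $(1+HM)/2$ and $3(1+HM)/2$, and its zero is $r_\circ+\Delta_M$. It therefore generates the retained distribution. Conditions (C1), (C2) and the margin condition hold with $L=C\ell$. For $|r-r_\circ|\ge h$, the function $q_X(r)$ is affine in $M$ and hence linear in $X$. So (1) holds outside $\mathcal O$.

*Recovering the parity.* Run the efficient algorithm with $\alpha=c_2\pi^\ell/10$. With probability at least $3/4$, its rule defines a set $\hat{\mathcal C}$ with $P_0(\hat{\mathcal C}\,\triangle\,\mathcal C)\le\pi^\ell/10$. In that case
$$P_0(\hat{\mathcal C}\cap\{x_i=0\})\le0.1\pi^\ell\quad(i\in\mathcal S),\qquad P_0(\hat{\mathcal C}\cap\{x_i=0\})\ge0.65\pi^\ell\quad(i\notin\mathcal S).$$
By Hoeffding's inequality, $O(\pi^{-2\ell}\log d)$ simulated draws from $P_0$ distinguish the two cases for all $i$, with probability at least $0.99$.

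We have found $\mathcal S$ with probability at least $2/3$, in time polynomial in $d$, $\ell$ and $\pi^{-\ell}$. This is at most $C_\ell d^C$ with $C$ independent of $\ell$, contradicting the conjecture at noise rate $\nu$. ∎
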